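\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\dx}{d_{\mathrm{x}}}
\newcommand{\ds}{d_{\mathrm{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\GS}{\mathrm{GS}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Proof of the Parametric Rate of\\
Least-Squares Non-Gaussian Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
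\maketitle

\begin{abstract}
Least-squares non-Gaussian component analysis (LSNGCA) estimates a
subspace from the leading eigenvectors of a matrix of fitted log-density
gradients. Sasaki, Niu and Sugiyama derived an $n^{-1/2}$ rate for this
estimator from perturbation theories for optimization problems and for
spectral projections. In this paper, we give a short proof that uses
neither theory. Its tools are Chebyshev's inequality, the mean value
theorem and Weyl's inequality. The proof accounts for the empirical
whitening of the data and places no condition on the eigenvalues.
Finally, we show by an example that the finite fourth moment, which the
original proof uses without stating it, cannot be dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

High-dimensional data often vary in an informative way along only a few
directions. \emph{Non-Gaussian component analysis} (NGCA) models the
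other directions as Gaussian noise and seeks the subspace that carries
the departure from Gaussianity \citep{blanchard2006}.

The first NGCA algorithm requires index functions supplied by the user.
\emph{Least-squares NGCA} (LSNGCA) avoids this choice
\citep{sasaki2016}. It whitens the data, fits the gradient of the
log-density by regularized least squares, and solves one eigenvalue
problem. The main theorem of \citet{sasaki2016} states that the resulting
subspace approaches its population version at the rate $n^{-1/2}$.
However, while the algorithm is explicit, the proof is indirect: it
passes through the sensitivity analysis of optimization problems
\citep{bonnans1998} and the spectral approximation of integral operators
\citep{koltchinskii2000}. The later analysis of a whitening-free variant
follows the same route \citep{shiino2017}, and we know of no other proof
of the theorem.

In this paper, we prove the theorem from two observations. First, the
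matrix that LSNGCA diagonalizes is a fixed rational function of the
regularization parameters and of finitely many sample averages of
Lipschitz functions. Thus, it inherits their rate. Second, projecting
each sample eigenvector onto the population eigenspace of the same index
moves it very little. The projected vectors already form a basis of the
target, so there is no need to perturb spectral projections or to align
two given bases.

This paper is organized as follows: Section~\ref{sec:review} recalls the
estimator and its existing analysis. Section~\ref{sec:theory} states the
theorem and explains the argument, which is given in full in
Appendix~\ref{app:main}. Section~\ref{sec:illust} illustrates the role of
the fourth moment, and Section~\ref{sec:conc} gives a summary.

\section{Review of LSNGCA and Its Existing Analysis}
\label{sec:review}

In this section, we fix the notation, define the estimator, and then
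describe the proof that we replace.

\subsection{Problem Setting}

Let $\x_1,\dots,\x_n$ be independent copies of a random vector
$\x\in\mathbb{R}^{\dx}$ with a positive definite covariance matrix
$\Sig$. Since LSNGCA centers the data, we take $\E[\x]=\bm{0}$. Write
$\W=\Sig^{-1/2}$ and $\y=\W\x$. Throughout, $\|\cdot\|$ is the Euclidean
norm of a vector or the Frobenius norm of a matrix.

In NGCA, the density of $\x$ has the form
\begin{equation}
 p(\x)=f(\mathbf{B}^{\top}\x)\,\phi_{\mathbf{C}}(\x),
 \label{eq:model}
\end{equation}
where $\phi_{\mathbf{C}}$ is a centered Gaussian density and
$\mathbf{B}$ has a known number $\ds<\dx$ of columns. The goal is to
estimate $\mathrm{Range}(\mathbf{B})$. LSNGCA is motivated by the fact
that, for the density $p_{\mathrm{y}}$ of $\y$, the vector
$\W(\nabla\log p_{\mathrm{y}}(\y)+\y)$ lies in this space. The
convergence proof does not use \eqref{eq:model}.

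\subsection{Least-Squares Non-Gaussian Component Analysis (LSNGCA)}

The samples are first whitened:
\[
 \widehat{\y}_i=\widehat{\W}(\x_i-\bar{\x}),\qquad
 \widehat{\W}=\widehat{\Sig}^{-1/2},\qquad
 \widehat{\Sig}=\frac1n\sum_{i=1}^n(\x_i-\bar{\x})(\x_i-\bar{\x})^{\top},
\]
where $\bar{\x}$ is the sample mean. For a function $\xi$ on
$\mathbb{R}^{\dx}$, we abbreviate
\[
 \Eh[\xi]=\frac1n\sum_{i=1}^n\xi(\widehat{\y}_i),\qquad
 \E[\xi]=\E[\xi(\y)].
\]

The $j$-th coordinate of the log-density gradient is modeled with the
basis vector $\bm{\psi}_j=(\psi_{1j},\dots,\psi_{bj})^{\top}$, where
\[
 \psi_{lj}(\y)=\frac{c_l^{(j)}-y^{(j)}}{\sigma_j^2}
 \exp\left(-\frac{\|\y-\bm{c}_l\|^2}{2\sigma_j^2}\right).
\]
As in the theorem of \citet{sasaki2016}, the number $b$, the centers
$\bm{c}_l$ and the widths $\sigma_j>0$ are fixed. With a regularization
parameter $\lambda_j>0$, the least-squares fit
\citep{cox1985,sasaki2014} is
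\begin{equation}
 \widehat{g}^{(j)}=\widehat{\bm{\theta}}_j^{\top}\bm{\psi}_j,\qquad
 \widehat{\bm{\theta}}_j
 =-\bigl(\Eh[\bm{\psi}_j\bm{\psi}_j^{\top}]+\lambda_j\I\bigr)^{-1}
 \Eh[\partial_j\bm{\psi}_j].
 \label{eq:theta}
\end{equation}
LSNGCA then forms
\begin{equation}
 \widehat{\Gam}=\Eh\bigl[(\widehat{\bm{g}}(\y)+\y)
 (\widehat{\bm{g}}(\y)+\y)^{\top}\bigr].
 \label{eq:gamma}
\end{equation}
We call a subspace a \emph{leading space} of a symmetric matrix if it has
a basis of eigenvectors belonging to the $\ds$ largest eigenvalues,
counted with multiplicity. The output is
$\widehat{\cL}=\widehat{\W}\widehat{\cI}$, where $\widehat{\cI}$ is a
leading space of $\widehat{\Gam}$.

\subsection{The Existing Proof}

The proof of \citet[Appendix~A]{sasaki2016} has two parts. The first
regards $\widehat{\bm{\theta}}_j$ as the minimizer of a perturbed
objective. It verifies a growth condition and a Lipschitz condition,
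applies Proposition~6.1 of \citet{bonnans1998}, and deduces a uniform
bound on the error of $\widehat{\bm{g}}$. The second transfers this bound
to $\widehat{\Gam}$ through an intermediate matrix, groups the
eigenvalues by multiplicity, applies Lemma~5.2 of
\citet{koltchinskii2000} to the spectral projections, and selects
convergent bases.

Two points are left open there. The whitened samples are treated as
independent, although they all depend on $\bar{\x}$ and $\widehat{\Sig}$.
Also, the final bases are multiplied by the whitening matrices and then
used as orthonormal bases, which they need not be. The proof below covers
both points.

\section{Theoretical Analysis}
\label{sec:theory}

We now compare the estimator with its population version. Given
$\lambda_j^*>0$, define $\bm{\theta}_j^*$, $\bm{g}^*$ and $\Gam^*$ by
\eqref{eq:theta} and \eqref{eq:gamma}, with $\E$ in place of $\Eh$ and
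$\lambda_j^*$ in place of $\lambda_j$. Let
$\mu_1\ge\dots\ge\mu_{\dx}$ be the eigenvalues of $\Gam^*$. The
\emph{optimal space} is $\cL^*=\W\cI^*$, where $\cI^*$ is a leading space
of $\Gam^*$. The error is measured by
\[
 \cD(\widehat{\cL},\cL^*)
 =\inf_{\widehat{\mathbf{E}},\,\mathbf{E}^*}
 \|\widehat{\mathbf{E}}-\mathbf{E}^*\|,
\]
where the columns of
$\widehat{\mathbf{E}},\mathbf{E}^*\in\mathbb{R}^{\dx\times\ds}$ run over
the orthonormal bases of $\widehat{\cL}$ and $\cL^*$. The optimal space
is unique exactly when $\mu_{\ds}>\mu_{\ds+1}$, as the original
definition presupposes. In the case of a tie, we let $\mathbf{E}^*$ run
over the orthonormal bases of all optimal spaces.

\begin{theorem}[\citealp{sasaki2016}, Theorem~1]
\label{thm:main}
Let $\E\|\x\|^4<\infty$. Then
\[
 \cD(\widehat{\cL},\cL^*)=\Op(n^{-1/2})\qquad(n\to\infty),
\]
provided that $\lambda_j-\lambda_j^*=\Op(n^{-1/2})$ and $\lambda_j^*>0$
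for every $j$.
\end{theorem}

The condition on $\lambda_j$ is the first condition of
\citet{sasaki2016}, except that $\lambda_j$ may now depend on the data.
Their second condition, $0<\mu_{\ds}\le\mu_1<\infty$, is not needed. The
moment condition is absent from their statement, but their proof requires
it when it applies the central limit theorem to $\widehat{\Sig}$ and to
the intermediate matrix. Section~\ref{sec:illust} shows that the
statement is false if this condition is omitted. As in the original, the
theorem concerns the estimation error for a fixed basis, and not the
approximation error between $\cL^*$ and $\mathrm{Range}(\mathbf{B})$.

The proof rests on two identities. Both $\Eh[\y\y^{\top}]$ and
$\E[\y\y^{\top}]$ equal $\I$ \emph{exactly}, so the only unbounded term in
\eqref{eq:gamma} carries no error. Every other term has a Gaussian factor
and is Lipschitz, which makes the effect of whitening a one-line
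estimate. Next, if $\widehat{\bm{v}}_k$ is a unit eigenvector of
$\widehat{\Gam}$ for its $k$-th largest eigenvalue $\widehat{\mu}_k$,
then
\begin{equation}
 (\Gam^*-\mu_k\I)\widehat{\bm{v}}_k
 =(\Gam^*-\widehat{\Gam})\widehat{\bm{v}}_k
 +(\widehat{\mu}_k-\mu_k)\widehat{\bm{v}}_k.
 \label{eq:residual}
\end{equation}
The right-hand side is small, so $\widehat{\bm{v}}_k$ is close to the
kernel of the fixed matrix $\Gam^*-\mu_k\I$. The Gram--Schmidt process
then produces the two orthonormal bases required by $\cD$.

The ingredients are classical, and our contribution is the reduction of
the theorem to them. Passing a rate through a smooth map is the delta
method \citep[Chapter~3]{vaart1998}. The dependence caused by whitening
is also dealt with in the consistency proof of \citet{risk2019} for a
related estimator. Identity \eqref{eq:residual}, combined with Weyl's
inequality, is the first step in the proof by \citet{yu2015} of their
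variant of the theorem of \citet{davis1970}. That a small residual forces
a vector to be near an eigenspace is standard in numerical analysis
\citep[Chapter~11]{parlett1998}. We use this fact one vector at a time,
which spares us the eigen-gap assumption and the principal angles of the
Davis--Kahan theorem.

\section{Illustration on a Heavy-Tailed Distribution}
\label{sec:illust}

In this section, we show that the moment condition in
Theorem~\ref{thm:main} comes from the estimator rather than from the
proof. The example plays no part in the proof of the theorem.

Let $s$ be a Student $t$ variable with three degrees of freedom, scaled
to unit variance, and let $\nu$ be an independent standard normal
variable. Put
\[
 \x=2^{-1/2}(s+\nu,\;s-\nu)^{\top}.
\]
This distribution has the form \eqref{eq:model} with $\dx=2$, $\ds=1$ and
$\Sig=\I$, and its fourth moment is infinite. Take one center at the
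origin, a common width $\sigma$, and the constant parameters
$\lambda_1=\lambda_1^*=2\sigma^{-4}$ and
$\lambda_2=\lambda_2^*=\sigma^{-4}$.\footnote{Repeating this center $b$
times and multiplying each $\lambda_j$ by $b$ gives the same estimator,
so the example exists for every $b$.}

\begin{proposition}
\label{prop:heavy}
For every sufficiently large fixed $\sigma$, the largest eigenvalue of
$\Gam^*$ is simple, positive and finite, but
$\cD(\widehat{\cL},\cL^*)$ is not $\Op(n^{-1/2})$.
\end{proposition}

Thus, both conditions printed in \citet{sasaki2016} hold and the rate
fails. The reason is that $\widehat{\W}$ fluctuates on the scale
$n^{-1/3}$ and turns the estimated line by an angle of the same order.
The calculation is in Appendix~\ref{app:heavy}.

\section{Conclusion}
\label{sec:conc}

In this paper, we derived the parametric rate of LSNGCA directly from its
closed form. A rational formula takes the place of the sensitivity
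analysis of the least-squares problem, and one residual identity takes
the place of the perturbation theory of spectral projections. The
argument covers empirical whitening and repeated eigenvalues, and the
moment condition that it uses cannot be omitted.

\begin{thebibliography}{99}

\bibitem[Blanchard et~al.(2006)]{blanchard2006}
G.~Blanchard, M.~Kawanabe, M.~Sugiyama, V.~Spokoiny, and K.-R. M\"uller.
In search of non-Gaussian components of a high-dimensional distribution.
\emph{Journal of Machine Learning Research}, 7:247--282, 2006.

\bibitem[Bonnans and Shapiro(1998)]{bonnans1998}
J.~F. Bonnans and A.~Shapiro.
Optimization problems with perturbations: A guided tour.
\emph{SIAM Review}, 40(2):228--264, 1998.

\bibitem[Cox(1985)]{cox1985}
D.~D. Cox.
A penalty method for nonparametric estimation of the logarithmic
derivative of a density function.
\emph{Annals of the Institute of Statistical Mathematics}, 37:271--288,
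1985.

\bibitem[Davis and Kahan(1970)]{davis1970}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7:1--46, 1970.

\bibitem[Feller(1971)]{feller1971}
W.~Feller.
\emph{An Introduction to Probability Theory and Its Applications},
volume~II. Wiley, second edition, 1971.

\bibitem[Koltchinskii and Gin\'e(2000)]{koltchinskii2000}
V.~Koltchinskii and E.~Gin\'e.
Random matrix approximation of spectra of integral operators.
\emph{Bernoulli}, 6(1):113--167, 2000.

\bibitem[Parlett(1998)]{parlett1998}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.

\bibitem[Risk et~al.(2019)]{risk2019}
B.~B. Risk, D.~S. Matteson, and D.~Ruppert.
Linear non-Gaussian component analysis via maximum likelihood.
\emph{Journal of the American Statistical Association}, 114:332--343,
2019. arXiv:1511.01609.

\bibitem[Sasaki et~al.(2014)]{sasaki2014}
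H.~Sasaki, A.~Hyv\"arinen, and M.~Sugiyama.
Clustering via mode seeking by direct estimation of the gradient of a
log-density. In \emph{Proceedings of ECML PKDD}, 2014. arXiv:1404.5028.

\bibitem[Sasaki et~al.(2016)]{sasaki2016}
H.~Sasaki, G.~Niu, and M.~Sugiyama.
Non-Gaussian component analysis with log-density gradient estimation.
In \emph{Proceedings of AISTATS}, PMLR 51:1177--1185, 2016.
arXiv:1601.07665.

\bibitem[Shiino et~al.(2017)]{shiino2017}
H.~Shiino, H.~Sasaki, G.~Niu, and M.~Sugiyama.
Whitening-free least-squares non-Gaussian component analysis.
In \emph{Proceedings of ACML}, PMLR 77:375--390, 2017. arXiv:1603.01029.

\bibitem[Stewart and Sun(1990)]{stewart1990}
G.~W. Stewart and J.~Sun.
\emph{Matrix Perturbation Theory}. Academic Press, 1990.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart.
\emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Yu et~al.(2015)]{yu2015}
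Y.~Yu, T.~Wang, and R.~J. Samworth.
A useful variant of the Davis--Kahan theorem for statisticians.
\emph{Biometrika}, 102(2):315--323, 2015. arXiv:1405.0680.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Write $A_n\approx B_n$ when $\|A_n-B_n\|=\Op(n^{-1/2})$. The quantities
need only be defined with probability tending to one. We use three
standard facts.
\begin{itemize}
 \item[(a)] \emph{Chebyshev's inequality.} An average of $n$ i.i.d.\
 vectors with finite variance is $\approx$ its expectation.

 \item[(b)] \emph{The mean value theorem.} Let $\Phi$ be $C^1$ on an open
 set $U$, and let $B_n$ lie in a fixed compact set $K\subset U$. If
 $A_n\approx B_n$, then $A_n\in U$ with probability tending to one, and
 $\Phi(A_n)\approx\Phi(B_n)$. Indeed, the derivative of $\Phi$ is bounded
 on a closed $r$-neighborhood of $K$ inside $U$, and this neighborhood
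 contains the segment from $B_n$ to $A_n$ once $\|A_n-B_n\|\le r$.

 \item[(c)] \emph{Weyl's inequality} \citep[Chapter~IV]{stewart1990}. The
 $k$-th largest eigenvalues of symmetric matrices $\M$ and $\M'$ differ
 by at most $\|\M-\M'\|$.
\end{itemize}

\subsection{Part One: Convergence of the Matrix}

\subsubsection*{Step 1.1}

By (a) and the finite fourth moment, $\bar{\x}\approx\bm{0}$ and
$\widehat{\Sig}\approx\Sig$. The inverse square root is smooth on the
positive definite matrices, so (b) gives $\widehat{\W}\approx\W$.

Let the vector $\bm{\xi}(\y)$ list the entries of
$\bm{\psi}_j\bm{\psi}_k^{\top}$, $y^{(k)}\bm{\psi}_j$ and
$\partial_j\bm{\psi}_j$ for all $j$ and $k$. Each entry is a polynomial
times a Gaussian function. Hence $\bm{\xi}$ is bounded and has a finite
Lipschitz constant $L$, and
\begin{equation}
 \Bigl\|\Eh[\bm{\xi}]-\frac1n\sum_{i=1}^n\bm{\xi}(\W\x_i)\Bigr\|
 \le L\Bigl(\|\widehat{\W}-\W\|\,\frac1n\sum_{i=1}^n\|\x_i\|
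 +\|\widehat{\W}\bar{\x}\|\Bigr)\approx0.
 \label{eq:lipschitz}
\end{equation}
The vectors $\bm{\xi}(\W\x_i)$ are i.i.d., so (a) yields
$\Eh[\bm{\xi}]\approx\E[\bm{\xi}]$.

\subsubsection*{Step 1.2}

Since $\Eh[\y\y^{\top}]=\I$, expanding \eqref{eq:gamma} gives
\begin{equation}
 \widehat{\Gamma}_{jk}=\delta_{jk}
 +\widehat{\bm{\theta}}_j^{\top}\Eh[\bm{\psi}_j\bm{\psi}_k^{\top}]
 \widehat{\bm{\theta}}_k
 +\widehat{\bm{\theta}}_j^{\top}\Eh[y^{(k)}\bm{\psi}_j]
 +\widehat{\bm{\theta}}_k^{\top}\Eh[y^{(j)}\bm{\psi}_k].
 \label{eq:expand}
\end{equation}
Together with \eqref{eq:theta}, this reads
$\widehat{\Gam}=F(\Eh[\bm{\xi}],\bm{\lambda})$ for a fixed rational map
$F$. Since $\E[\y\y^{\top}]=\I$, the same map gives
$\Gam^*=F(\E[\bm{\xi}],\bm{\lambda}^*)$. It is smooth near this point,
because every $\E[\bm{\psi}_j\bm{\psi}_j^{\top}]+\lambda_j^*\I$ is
positive definite. Therefore, by (b),
\[
 \widehat{\Gam}\approx\Gam^*.
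\]

\subsection{Part Two: Convergence of the Subspace}

\subsubsection*{Step 2.1}

Let
$\widehat{\V}=(\widehat{\bm{v}}_1,\dots,\widehat{\bm{v}}_{\ds})$ be an
orthonormal basis of $\widehat{\cI}$ with
$\widehat{\Gam}\widehat{\bm{v}}_k=\widehat{\mu}_k\widehat{\bm{v}}_k$, and
put $\M_k=\Gam^*-\mu_k\I$. By \eqref{eq:residual} and (c),
$\|\M_k\widehat{\bm{v}}_k\|\le2\|\widehat{\Gam}-\Gam^*\|\approx0$. Let
$\bm{v}_k$ be the orthogonal projection of $\widehat{\bm{v}}_k$ onto
$\ker\M_k$. The pseudo-inverse $\M_k^{+}$ is a fixed matrix, so
\[
 \widehat{\bm{v}}_k-\bm{v}_k=\M_k^{+}\M_k\widehat{\bm{v}}_k\approx\bm{0}.
\]
Thus $\V=(\bm{v}_1,\dots,\bm{v}_{\ds})$ satisfies
$\V\approx\widehat{\V}$ and $\Gam^*\bm{v}_k=\mu_k\bm{v}_k$ for every $k$.

\subsubsection*{Step 2.2}

The Gram--Schmidt map $\GS$ is smooth on the open set of
$\dx$-by-$\ds$ matrices of full column rank. Both
$\widehat{\W}\widehat{\V}$ and $\W\V$ are $\approx\W\widehat{\V}$, which
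lies in the compact subset
$\{\W\mathbf{Q}:\mathbf{Q}^{\top}\mathbf{Q}=\I\}$. By (b), both have full
column rank with probability tending to one, and
\[
 \GS(\widehat{\W}\widehat{\V})\approx\GS(\W\widehat{\V})\approx\GS(\W\V).
\]
The left-hand side is an orthonormal basis of $\widehat{\cL}$. When
$\W\V$ has full rank, the $\bm{v}_k$ are independent eigenvectors of
$\Gam^*$ for $\mu_1,\dots,\mu_{\ds}$, so the right-hand side is an
orthonormal basis of an optimal space. Hence
$\cD(\widehat{\cL},\cL^*)=\Op(n^{-1/2})$. \qed

\section{Proof of Proposition~\ref{prop:heavy}}
\label{app:heavy}

Multiplying $\psi_j$ by $\sigma^2$ and $\lambda_j$ by $\sigma^4$ changes
neither $\widehat{\bm{g}}$ nor $\bm{g}^*$. We therefore work with
\[
 \psi_j(\y)=-y^{(j)}e^{-\|\y\|^2/(2\sigma^2)},\qquad
 \bm{\lambda}=(2,1),
\]
and keep the notation $\bm{\xi}$, $F$ and $\approx$ of
Appendix~\ref{app:main}. Let $\J$ be the $2$-by-$2$ matrix of ones, and
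set
\[
 \W_t=\I+t\J,\qquad \bm{m}(t)=\E[\bm{\xi}(\W_t\x)],\qquad
 \Gam(t)=F(\bm{m}(t),\bm{\lambda}).
\]
Then $\Gam(0)=\Gam^*$. The function $\bm{m}$ is $C^2$, because
$\bm{\xi}$ has bounded first and second derivatives and
$\E\|\x\|^2<\infty$.

\subsection{Part One: Sensitivity to Whitening}

A symmetric matrix $\Gam$ near $\Gam_0=\mathrm{diag}(4/9,1/4)$ has a
simple, positive largest eigenvalue $\mu$, with eigenvector
$(1,w)^{\top}$, where $w=\Gamma_{12}/(\mu-\Gamma_{22})$. The slope
$\rho(\mathbf{A},\Gam)$ of the line spanned by $\mathbf{A}(1,w)^{\top}$
is smooth near $(\I,\Gam_0)$. We claim that, for large $\sigma$, the
matrix $\Gam^*$ lies in this neighborhood and
\[
 \kappa=\frac{\mathrm{d}}{\mathrm{d}t}\,\rho(\W_t,\Gam(t))\Big|_{t=0}\ne0.
\]

Each entry of $\bm{\xi}$ is $q(\y/\sigma)$ or
$y^{(j)}y^{(k)}q(\y/\sigma)$, with $q$ a fixed polynomial times a
Gaussian function. Hence
$\|\bm{\xi}(\y)\|+\|\y\|\,\|\nabla\bm{\xi}(\y)\|\le C(1+\|\y\|^2)$ with
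$C$ independent of $\sigma$. By dominated convergence, as
$\sigma\to\infty$, the vectors $\bm{m}(0)$ and $\bm{m}'(0)$ tend to their
values for the linear basis $\psi_j(\y)=-y^{(j)}$. Since $\Gam^*$ and
$\kappa$ depend continuously on these two vectors, it suffices to check
the claim for that basis.

There, with $\mathbf{S}=\W_t^2=\I+2t\J+\mathcal{O}(t^2)$,
Eqs.~\eqref{eq:theta} and \eqref{eq:expand} give
\[
 \theta_j=\frac{1}{S_{jj}+\lambda_j},\qquad
 \Gamma_{jk}(t)=\delta_{jk}+(\theta_j\theta_k-\theta_j-\theta_k)S_{jk}.
\]
At $t=0$ we have $(\theta_1,\theta_2)=(1/3,1/2)$, $\Gam(0)=\Gam_0$ and
$\Gamma_{12}'(0)=-4/3$. So $w(0)=0$ and
$w'(0)=(-4/3)/(4/9-1/4)=-48/7$. The slope is
$(t+(1+t)w)/(1+t+tw)$, whence $\kappa=1-48/7\ne0$. This proves the claim,
and we fix such a large $\sigma$.

\subsection{Part Two: Fluctuation of the Estimator}

We use the stable limit theorem \citep[Section~XVII.5]{feller1971}: if
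$Z_i\ge0$ are i.i.d.\ with $\Pr(Z_1>r)\sim cr^{-\alpha}$ for some $c>0$
and $1<\alpha<2$, then $n^{-1/\alpha}\sum_{i=1}^n(Z_i-\E Z_1)$ converges
in distribution to a nondegenerate law. It applies to $Z_i=s_i^2$ with
$\alpha=3/2$. Thus $n^{1/3}t_n$ has a nondegenerate limit, where
\[
 t_n=\frac14\Bigl(1-\frac1n\sum_{i=1}^n s_i^2\Bigr).
\]
In particular, $t_n^2\approx0$.

The variables $s$, $\nu$, $s\nu$ and $\nu^2$ have finite variance, so (a)
gives $\bar{\x}\approx\bm{0}$ and $\widehat{\Sig}\approx\I-2t_n\J$.
Expanding the inverse square root at $\I$ yields
$\widehat{\W}\approx\W_{t_n}$. Now apply the Lipschitz estimate
\eqref{eq:lipschitz} with $\W_{t_n}$ in place of $\W$, then Taylor's
theorem in $t$, and then (a):
\begin{align*}
 \Eh[\bm{\xi}]
 &\approx\frac1n\sum_{i=1}^n\bm{\xi}(\x_i+t_n\J\x_i)
 \approx\frac1n\sum_{i=1}^n
 \bigl\{\bm{\xi}(\x_i)+t_n\nabla\bm{\xi}(\x_i)\J\x_i\bigr\}\\
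 &\approx\bm{m}(0)+t_n\bm{m}'(0)\approx\bm{m}(t_n).
\end{align*}
Here $\nabla\bm{\xi}$ is the Jacobian matrix, and the first Taylor
remainder is at most a constant times $t_n^2\,n^{-1}\sum_i\|\x_i\|^2$.

Since $t_n\to0$ in probability, (b) shows that the slopes
$\widehat{\rho}$ of $\widehat{\cL}$ and $\rho^*$ of $\cL^*$ satisfy
\[
 \widehat{\rho}=\rho(\widehat{\W},\widehat{\Gam})
 \approx\rho(\W_{t_n},\Gam(t_n))\approx\rho^*+\kappa t_n.
\]
As $\kappa\ne0$, the sequence $n^{1/3}(\widehat{\rho}-\rho^*)$ has a
nondegenerate limit. On the other hand,
$\cD(\widehat{\cL},\cL^*)=\Op(n^{-1/2})$ would imply
$\widehat{\rho}\approx\rho^*$, because the slope of a non-vertical line
is a smooth function of its unit direction vector. This is a
contradiction. \qed

\end{document}
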